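\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Leb}{\mathcal L}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathsf d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\eps}{\epsilon}

\title{Sharp Convergence Rates for Empirical Optimal Transport\\ without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
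\maketitle

\begin{abstract}
Plug-in estimators of optimal transport costs on $\R^d$, $d\ge5$, are known to converge at the rate $n^{-\alpha/d}$ when the cost is H\"older of order $\alpha\le2$. We determine their worst-case rate for every convex cost $h(x-y)$, with no regularity assumption. The rate is the height at which the smallest symmetric section of $h$ reaches volume $1/n$, and it is attained by two translates of a uniform distribution. Smoothness turns out not to be the deciding property. A strictly convex cost has the rate $n^{-2/d}$ if and only if its Monge--Amp\`ere measure has a locally bounded density, and the known exponent for powers of $\ell_r$ norms is not sharp in general. Our upper bounds come from a principle which applies to any cost with many approximate midpoints. For the squared Wasserstein distance, it gives the rate $n^{-2/N}$ on compact spaces of dimension $N>4$ with Ricci curvature bounded below, and the sharp rate $n^{-2/(2N-1)}$ on arbitrary geodesic spaces of that dimension. The proofs use no empirical process theory. They rest on a monotonicity inequality for the expected cost of a random assignment.
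\end{abstract}

\section{Introduction}

Optimal transport costs are a standard means of comparing probability distributions, and in most applications they must be estimated from data. The accuracy of the estimate depends on the ground cost. This paper identifies the property of the cost on which it depends.

Let $\mu\in\mathcal P(\X)$ and $\nu\in\mathcal P(\Y)$ be probability measures, let $\Pi(\mu,\nu)$ be the set of their couplings, and for a continuous cost $c:\X\times\Y\to[0,\infty)$ let
\[
\T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\]
Let $\mu_n,\nu_n$ be the empirical measures of two independent i.i.d.\ samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We study the error of the plug-in estimator and its worst case,
\[
\Delta_n=\E\big|\T_c(\mu_n,\nu_n)-\T_c(\mu,\nu)\big|,\qquad
\Risk_n=\sup_{\mu\in\mathcal P(\X),\,\nu\in\mathcal P(\Y)}\Delta_n .
\]

For a Lipschitz cost on bounded subsets of $\R^d$, $d\ge5$, the classical bound is $\Risk_n\lesssim n^{-1/d}$. \citet{MNW}, extending a result of \citet{Chizat} for the quadratic cost, proved that
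\begin{equation}\label{eq:mnw}
\Risk_n\lesssim n^{-\alpha/d}\qquad\text{if } c(x,y)=h(x-y)\text{ with $h$ convex and } h\in\mathcal C^\alpha,\ \alpha\le2 .
\end{equation}
They gave a matching lower bound when $h$ leaves one of its tangent planes like $\|z-z_0\|^\alpha$ in every direction. Their starting point was a computation for two measures which differ by a translation, and they found that its outcome persists for all pairs of measures.

Two questions are left open by this work. Are translations the hardest case for \emph{every} convex cost? And is smoothness really the reason for the faster rates? We answer the first question positively and the second negatively. In Euclidean space, our only structural condition is the following.
\begin{itemize}
\item[\textbf{(H0)}] $c(x,y)=h(x-y)$, where $h:\R^d\to[0,\infty)$ is convex.
\end{itemize}

\subsection{Example: Translates of a Uniform Distribution}\label{sec:example}

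We begin with a heuristic. Let $\mu$ be uniform on a ball and let $\nu$ be its translate by $-z$, so that $\T_c(\mu,\nu)=h(z)$ by Jensen's inequality. A matching of the samples has displacements $z+u$, where the errors $u$ average nearly to zero. The linear part of $h$ therefore plays no role, and the natural price of an error $u$ is the second difference
\[
D_h(z,u)=h(z+u)+h(z-u)-2h(z).
\]
The errors of price at most $\eps$ form a symmetric convex set
\[
K(z,\eps)=\{u\in\R^d:D_h(z,u)\le\eps\},
\]
which we call a \emph{section} of $h$. A sample point is unlikely to find a partner with error in $K(z,\eps)$ unless this set has volume of order $1/n$ or more. With $B$ the closed unit ball and $\Leb$ the Lebesgue measure, this suggests that the bias is at least of order $\omega_n(z)$, where
\begin{equation}\label{eq:omega}
\omega_t(z)=\min\big\{\eps\ge0:\Leb(K(z,\eps)\cap B)\ge\Leb(B)/t\big\},\qquad
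\omega_t(Z)=\sup_{z\in Z}\omega_t(z),\qquad t\ge1 .
\end{equation}

If $h\in\mathcal C^\alpha$, then sections contain balls of radius of order $\eps^{1/\alpha}$, and $\omega_n\lesssim n^{-\alpha/d}$, in agreement with~\eqref{eq:mnw}. But smoothness measures the inradius of a section, whereas $\omega_n$ measures its volume. For instance, $h=\|\cdot\|_{\ell_1}^2$ is no better than Lipschitz. At $z=e_1$ we have $D_h(z,u)\asymp u_1^2+|u_2|+\dots+|u_d|$ for small $u$, so that $\omega_n(e_1)\asymp n^{-2/(2d-1)}$, which is smaller than $n^{-1/d}$.

It is far less clear that $\omega_n$ is also an upper bound. For a general pair of measures, the displacement $z$ varies from point to point with no known regularity. The sections can be arbitrarily eccentric, and they can rotate with both $z$ and $\eps$. No fixed sequence of nested partitions is adapted to them.

\subsection{Our Contributions}

Our main result is that $\omega_n$ is nevertheless the correct rate. If $h$ is constant on a line, it is constant on all parallel lines, and the problem reduces to a lower dimension. We exclude this case.

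\begin{theorem}\label{thm:main}
Let $d\ge5$, assume (H0), and assume that $h$ is not constant on any line. For every positive sequence $(r_n)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Risk_n=O(r_n)$ for all bounded sets $\X,\Y\subseteq\R^d$.
\item[(b)] For every bounded set $Z$, we have $\Delta_n=O(r_n)$ uniformly over $z\in Z$, when $\mu$ is uniform on $\frac12B$ and $\nu$ is its translate by $-z$.
\item[(c)] $\omega_n(Z)=O(r_n)$ for every bounded set $Z$.
\end{enumerate}
\end{theorem}

Nothing is assumed about $(r_n)$, and no logarithmic factor is lost. The two-sided inequality behind this statement is~\eqref{eq:twosided}. Theorem~\ref{thm:minimax} shows, under a mild condition, that no estimator improves on $\omega_{n\log n}$. Since sections are easy to compute, we obtain the following explicit results.
\begin{itemize}
\item A strictly convex cost has the rate $n^{-2/d}$ if and only if $\det\nabla^2h$ is locally bounded in the sense of measures (Corollary~\ref{cor:ma}). The Hessian itself may be unbounded.
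\item For a twice continuously differentiable convex cost, the dimension $d$ is replaced by the maximal rank of the Hessian (Corollary~\ref{cor:rank}).
\item For $h=\|\cdot\|_{\ell_r}^p$, the exact rate is $n^{-1/s}$ with $s=\frac dp\vee\big(\frac12+\frac{d-1}{r\wedge2}\big)$ (Corollary~\ref{cor:norms}). When $r<p\wedge2$, this is polynomially faster than the previous bound $n^{-(2\wedge p\wedge r)/d}$.
\end{itemize}

The mechanism is that a section of $h$ parametrizes the approximate midpoints of a pair $(x,y)$, and that two pairs with a common approximate midpoint can exchange partners cheaply. This makes sense without a linear structure, and Theorem~\ref{thm:midpoint} is a general bound of this kind. It yields
\[
\E\big|W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)\big|\lesssim
\begin{cases}
n^{-2/N}, & \text{if the Ricci curvature is bounded below},\\
n^{-2/(2N-1)}, & \text{with no curvature assumption},
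\end{cases}
\]
for all measures on a compact geodesic space of dimension $N>4$ (Corollary~\ref{cor:geodesic}). Thus the rate $n^{-1/N}$ for Lipschitz costs is improvable on every such space.

The main technical step is Theorem~\ref{thm:monotone}, an inequality between the expected empirical costs at different sample sizes, which holds for arbitrary costs and marginals. It takes the place of chaining, and it allows us to combine partitions at different scales which bear no relation to each other.

In dimension $d\le4$, Theorem~\ref{thm:local} and Proposition~\ref{prop:lower} still identify every polynomial rate slower than $n^{-1/2}$. We do not treat the critical exponent $1/2$, at which logarithmic corrections can occur \citep{AKT}.

\paragraph{Outline of the remainder of the paper.}
Sections~\ref{sec:related} and~\ref{sec:background} discuss earlier work and the geometry of sections. Upper bounds for convex costs are stated in Section~\ref{sec:convex}, and are deduced from the general results of Section~\ref{sec:general}. Section~\ref{sec:lower} contains the lower bounds and the proof of Theorem~\ref{thm:main}. The remaining proofs are in Appendices~\ref{app:convex}--\ref{app:lower}.

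\subsection{Related Work}\label{sec:related}

Rates for $W_p(\mu_n,\mu)$ go back to \citet{Dudley}; see \citet{FG} and \citet{WB} for general results. The faster rates of \citet{Chizat} and \citet{MNW} are proved by bounding the metric entropy of semi-concave dual potentials. \citet{HSM} showed that such bounds adapt to the simpler of the two supports, and \citet{SH} extended them to unbounded supports under moment conditions. In these works, the gain over the Lipschitz rate comes from a H\"older or semi-concavity modulus of the cost. For the squared Riemannian distance, a semi-concavity modulus is supplied by a lower bound on the sectional curvature, but not by one on the Ricci curvature.

The closest earlier argument is that of \citet{KW}. For powers of the Euclidean norm, they avoid empirical processes by drawing two samples from an optimal coupling and matching their midpoints, so that linear terms cancel. Parametrizing an optimal coupling by its midpoints is a classical idea of \citet{Minty}. It was used by \citet{CPT} and \citet{EN} to bound the bias of regularized optimal transport for smooth costs. We use the whole set of approximate midpoints, and only its measure matters. The coupling built in Section~\ref{sec:pf_midpoint} is a variant of the block approximation of \citet{CDPS}. Couplings with bounded density were studied by \citet{KM}.

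Sections are horizontal slices of the regions of \citet{Macbeath} for the epigraph of $h$, which play a similar role for random polytopes \citep{BL}. Lemma~\ref{lem:sections} is in the spirit of the centered sections of \citet{Caffarelli}. The proof of Theorem~\ref{thm:monotone} adds and removes single points, as is common for the mean-field assignment problem \citep{Wastlund}, and uses exchange inequalities which go back to \citet{Shapley}. Our minimax bound follows the scheme of \citet{NWR} and \citet{MNW}.

\subsection{Notation and Further Background on Sections of Convex Functions}\label{sec:background}

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants may depend on the cost, the dimension, and the fixed sets and exponents under discussion, but never on $n,\mu,\nu$. For a symmetric convex neighborhood $K$ of the origin, $\|\cdot\|_K$ is its gauge and $K^\circ$ its polar. We set
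\[
e_n=\E\,\T_c(\mu_n,\nu_n),\qquad b_n=e_n-\T_c(\mu,\nu).
\]
The mean of a coupling of $\mu_n$ and $\nu_n$ is a coupling of $\mu$ and $\nu$, so $b_n\ge0$. If $c$ is bounded, the Efron--Stein inequality gives
\begin{equation}\label{eq:bias}
b_n\le\Delta_n\le b_n+\|c\|_\infty n^{-1/2}.
\end{equation}

We need two facts about a convex function $h:\R^d\to\R$. After a suitable tilt, $h$ grows in all directions outside a multiple of any section. Moreover, every bounded section is close to a point at which $h$ is strongly convex.

\begin{lemma}\label{lem:sections}
Let $z\in\R^d$, $\eps>0$, $K=K(z,\eps)$ and $K'=2(d+1)K$.
\begin{enumerate}
\item[(i)] There is $a\in\R^d$ such that $h(z+u)-h(z)-\langle a,u\rangle\ge\eps\,(2\|u\|_{K'}-1)$ for all $u\in\R^d$.
\item[(ii)] If $K$ is bounded, there is $z'\in z+K'$ such that $D_h(z',v)\ge\frac{\eps}{2d}\|v\|_{K'}^2$ for all $v\in K'$.
\end{enumerate}
\end{lemma}

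\begin{proof}
(i) After subtracting an affine function, we may assume $g(u):=h(z+u)-h(z)\ge0$. The $\eps$-subdifferential $P=\{a:\langle a,u\rangle\le g(u)+\eps\text{ for all }u\}$ is compact and convex, with support function $\sigma(u)=\inf_{t>0}(g(tu)+\eps)/t$ \citep[Section~23]{Rockafellar}. Let $u\notin K$ and $s,t>0$. The sum
\[
\frac{g(tu)+\eps}t+\frac{g(-su)+\eps}s
\]
is at least $\eps$ if $s\wedge t\le1$. Otherwise it is at least $g(u)+g(-u)>\eps$, by convexity. By homogeneity, $\sigma(u)+\sigma(-u)\ge\eps\|u\|_K$ for all $u$. The centroid $a$ of $P$, taken in its affine hull, satisfies $-(P-a)\subseteq d(P-a)$ \citep[Section~2.3]{Schneider}. Hence
\[
g(u)+\eps-\langle a,u\rangle\ge\sigma(u)-\langle a,u\rangle\ge\frac{\sigma(u)+\sigma(-u)}{d+1}\ge2\eps\|u\|_{K'} .
\]

(ii) By John's theorem, there is a Euclidean norm $|\cdot|$ with $|u|\le\|u\|_{K'}\le\sqrt d\,|u|$. The function $h(z+u)-h(z)-\langle a,u\rangle-\frac\eps4|u|^2$ vanishes at $0$, and by (i) it is positive when $1\le\|u\|_{K'}\le2$. Its minimum over $2K'$ is therefore attained at some $u_0\in K'$. For $v\in K'$, comparing its values at $u_0$ and $u_0\pm v$ gives $D_h(z+u_0,v)\ge\frac\eps2|v|^2$.
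\end{proof}

We say that a bounded set $Z'$ \emph{surrounds} a nonempty set $Z$ if, for some $\eps_0>0$,
\[
z+2(d+1)K(z,\eps_0)\subseteq Z'\qquad\text{for all }z\in Z .
\]
At a single point, $\omega_t(z)$ can be a very irregular function of $t$. The next lemma shows that its supremum never decays faster than $t^{-2/d}$. This is why Theorem~\ref{thm:main} needs no assumption on the rate.

\begin{lemma}\label{lem:regular}
Assume (H0).
\begin{enumerate}
\item[(i)] If $h$ is strictly convex, a compact set is surrounded by each of its bounded neighborhoods. If $h$ is not constant on any line, every bounded set is surrounded by some ball.
\item[(ii)] If $Z'$ surrounds $Z$, then $1\vee t^{2/d}\omega_t(Z)\lesssim n^{2/d}\omega_n(Z')$ for all real $1\le t\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $D_h(z_j,u_j)\to0$, with $(z_j)$ bounded and $R=\liminf\|u_j\|\in(0,\infty]$. Along a subsequence, $z_j\to z$ and $u_j/\|u_j\|\to v$. By convexity, $D_h(z,sv)=0$ for $0\le s<R$, so $h$ is affine on a segment of length $2R$. This is impossible if $h$ is strictly convex. If $R=\infty$, the nonnegative function $h$ is constant on a line. Both claims follow.

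(ii) Choose $R\ge1$ with $K(z,\eps_0)\subseteq RB$ for all $z\in Z$. Suppose that $z\in Z$ and $0<\eps\le\eps_0$ satisfy
\begin{equation}\label{eq:smallsection}
\Leb(K(z,\eps)\cap B)\le\Leb(B)/t .
\end{equation}
In the notation of Lemma~\ref{lem:sections}, we have $K\subseteq R(K\cap B)$, so $\Leb(K')\le(2(d+1)R)^d\Leb(B)/t$. Part (ii) of that lemma gives $z'\in Z'$ with $K(z',s^2\eps/(2d))\subseteq sK'$ for all $0<s<1$. For $s=(t/n)^{1/d}/(4(d+1)R)$, this set has volume less than $\Leb(B)/n$. Therefore $n^{2/d}\omega_n(Z')\gtrsim t^{2/d}\eps$.

Condition~\eqref{eq:smallsection} holds when $t=1$ and $\eps=\eps_0$. It also holds whenever $\eps<\omega_t(z)\wedge\eps_0$. Since $\omega_t(z)\le\omega_1(Z)<\infty$, we have $\omega_t(z)\wedge\eps_0\gtrsim\omega_t(z)$, and the claim follows.
\end{proof}

\section{Upper Bounds for Convex Costs}\label{sec:convex}

In this section, $\Z=\X-\Y$ is the set of possible displacements. We use two conditions.
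\begin{itemize}
\item[\textbf{(S1)}] $\X,\Y\subseteq\R^d$ are compact and convex, with nonempty interior.
\item[\textbf{(H1)}] $\Z_1$ is a bounded set which surrounds $\Z$.
\end{itemize}
By Lemma~\ref{lem:regular}(i), a set $\Z_1$ as in (H1) exists for every cost in Theorem~\ref{thm:main}. It can be an arbitrarily small neighborhood of $\Z$ when $h$ is strictly convex.

\begin{theorem}\label{thm:upper}
Let $d\ge5$, and assume (S1), (H0) and (H1). For every fixed $A\ge1$,
\[
\Risk_n\lesssim\omega_{An}(\Z_1).
\]
\end{theorem}

This will follow from a bound for an individual pair of measures, which involves only the displacements that an optimal coupling uses.

\begin{theorem}\label{thm:local}
Let $d\ge1$, and assume (S1) and (H0). Let $0<\gamma<\frac12$ and $\frac1{1-\gamma}<q\le\infty$. For all $\mu\in\mathcal P(\X)$ and $\nu\in\mathcal P(\Y)$, and every optimal coupling $\pi$,
\[
\Delta_n\lesssim n^{-\gamma}\Big(1+\Big\|\sup_{1\le t\le n}t^\gamma\omega_t(x-y)\Big\|_{L^q(\pi)}\Big).
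\]
\end{theorem}

The supremum is lower semi-continuous in $x-y$, hence measurable. As an example, let $h=\|\cdot\|^p$ with $1<p<2$, so that $D_h(z,u)\lesssim\|z\|^{p-2}\|u\|^2$. For $d\ge5$, the rate improves from $n^{-p/d}$ to $n^{-2/d}$ as soon as $\|x-y\|^{p-2}\in L^q(\pi)$ for some $q>d/(d-2)$. The supports need not be disjoint.

We next combine these bounds with the lower bounds of Section~\ref{sec:lower}. The three corollaries below are proved in Appendix~\ref{app:convex}. Recall that the Monge--Amp\`ere measure of $h$ is $\MA(E)=\Leb(\partial h(E))$. It has density $\det\nabla^2h$ when $h$ is smooth.

\begin{corollary}[The Rate $n^{-2/d}$]\label{cor:ma}
Let $d\ge5$, and assume (H0) with $h$ strictly convex. Then $\Risk_n\gtrsim n^{-2/d}$ for all $\X,\Y$ satisfying (S1). The bound $\Risk_n\lesssim n^{-2/d}$ holds for all such $\X,\Y$ if and only if $\MA$ has a locally bounded Lebesgue density.
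\end{corollary}

This criterion is strictly weaker than smoothness. Let $h(0)=0$, and otherwise let $h(z)$ be the solution $t>0$ of
\[
z_1^2/t+z_2^2+(z_3^2+\dots+z_d^2)/\sqrt t=\sqrt t .
\]
The left side is convex in $(z,t)$ and strictly convex in $z$, and the right side is strictly concave. Hence $h$ is strictly convex. It is differentiable, and smooth away from the origin. Its Hessian determinant is invariant under $z\mapsto(s^{3}z_1,sz_2,s^2z_3,\dots,s^2z_d)$, and so is bounded. The rate is therefore $n^{-2/d}$. But $h(se_1)=|s|^{4/3}$, so~\eqref{eq:mnw} gives at best $n^{-4/(3d)}$.

\begin{corollary}[Degenerate Smooth Costs]\label{cor:rank}
Assume (S1) and (H0). Suppose that $h$ is twice continuously differentiable on a neighborhood of $\Z$, that its Hessian has rank at most $\ell$ there, and that the rank equals $\ell$ at some interior point of $\Z$. If $\ell\ge5$, then $\Risk_n\asymp n^{-2/\ell}$.
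\end{corollary}

The rank need not be constant, and the kernel of the Hessian may vary from point to point.

\begin{corollary}[Powers of Norms]\label{cor:norms}
Let $d\ge5$ and $p\ge1$, and assume (S1) with $0\in\operatorname{int}\Z$.
\begin{enumerate}
\item[(i)] If $h$ is the $p$-th power of any norm, then $\Risk_n\asymp\omega_n(B)$.
\item[(ii)] If $h=\|\cdot\|_{\ell_r}^p$ with $1\le r<\infty$, then
\[
\Risk_n\asymp n^{-1/s},\qquad s=\max\Big\{\frac dp,\ \frac12+\frac{d-1}{r\wedge2}\Big\}.
\]
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:local}}\label{sec:pf_convex}

We apply Theorem~\ref{thm:midpoint} below, whose proof does not use this section. Let
\[
c_1(x,w)=\tfrac12h(2(x-w)),\qquad c_2(w,y)=\tfrac12h(2(w-y)).
\]
Write $z=x-y$ and $w=\frac12(x+y-u)$. The excess in condition (H2) is then
\begin{equation}\label{eq:excess}
\Ex(x,y;w)=\tfrac12D_h(z,u)\ge0 .
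\end{equation}
Let every $\lambda_k$ be the uniform distribution on $\frac12(\X+\Y+B)$, and let $\kappa=\Leb(\X+\Y+B)/\Leb(B)\ge1$. If $k\ge\kappa$, then~\eqref{eq:omega} and~\eqref{eq:excess} give
\[
\lambda_k\{w:\Ex(x,y;w)\le\omega_{k/\kappa}(z)\}\ge1/k .
\]
If $k<\kappa$, we use only that $\Ex$ is bounded on compact sets. Thus~\eqref{eq:hubs} holds with
\[
H(x,y)=C\Big(1+\sup_{1\le t\le n}t^\gamma\omega_t(x-y)\Big).
\]
Theorem~\ref{thm:local} now follows from Theorem~\ref{thm:midpoint} and~\eqref{eq:bias}.

For Theorem~\ref{thm:upper}, take $\gamma=2/d<1/2$ and $q=\infty$. By Lemma~\ref{lem:regular}(ii), the factor in parentheses in Theorem~\ref{thm:local} is at most a constant times $(An)^{2/d}\omega_{An}(\Z_1)$. \qed

\section{Upper Bounds for General Costs under Midpoint Conditions}\label{sec:general}

In this section, $\X$ and $\Y$ are Polish spaces, and $c\ge0$ is continuous and integrable with respect to $\mu\otimes\nu$. We first state our main tool. It says that $e_n$ descends to the cost of any coupling with bounded density at least as fast as $n^{-1/2}$, starting from any earlier sample size.

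\begin{theorem}\label{thm:monotone}
Let $m\ge1$, let $\pi\in\Pi(\mu,\nu)$ satisfy $\pi\le m\,\mu\otimes\nu$, and let $V=\int c\,d\pi$. Then, for all integers $1\le k\le n$,
\[
e_n\le V+\sqrt{\frac{k+4m}n}\;(e_k-V)_+ .
\]
\end{theorem}

The proof is in Section~\ref{sec:pf_monotone}. The square root cannot be improved. For the uniform distribution on two points with the discrete metric, one can take $m=2$ and $V=0$, while $e_n\asymp n^{-1/2}$. What matters for us is that the remainder involves $e_k-V$ and not $\|c\|_\infty$. The inequality can therefore be iterated, with an unrelated coupling at each scale.

We shall build these couplings from approximate midpoints, in the following sense.
\begin{itemize}
\item[\textbf{(H2)}] There are a Polish space $\mathcal W$ and continuous functions $c_1,c_2\ge0$ such that
\[
\Ex(x,y;w):=c_1(x,w)+c_2(w,y)-c(x,y)\ge0\qquad\text{on }\X\times\Y\times\mathcal W .
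\]
\end{itemize}

\begin{theorem}\label{thm:midpoint}
Assume (H2). Let $0<\gamma<\frac12$ and $\frac1{1-\gamma}<q\le\infty$, let $\pi$ be an optimal coupling, and let $H\ge0$ be measurable. Suppose that for each $k=1,\dots,n$ there is a probability measure $\lambda_k$ on $\mathcal W$ such that
\begin{equation}\label{eq:hubs}
\lambda_k\big\{w:\Ex(x,y;w)\le H(x,y)k^{-\gamma}\big\}\ge\frac1k\qquad\text{for $\pi$-a.e.\ }(x,y).
\end{equation}
Then $b_n\le C\|H\|_{L^q(\pi)}\,n^{-\gamma}$, where $C$ depends only on $\gamma$ and $q$.
\end{theorem}

The sets in~\eqref{eq:hubs} may have any shape. In particular, an estimate of the excess on average is enough. This leads to the next result, proved in Appendix~\ref{app:general}. The $\mathrm{RCD}(-\kappa,N)$ spaces in its first part include the closed Riemannian manifolds of dimension at most $N$ with Ricci curvature at least $-\kappa$, and their measured Gromov--Hausdorff limits.

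\begin{corollary}[Geodesic Spaces]\label{cor:geodesic}
Let $\X=\Y$ be a compact geodesic space with metric $\dist$ and diameter one, and let $c=\dist^p$ with $p\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $(\X,\dist,\mm)$ is an $\mathrm{RCD}(-\kappa,N)$ space for a measure $\mm$ of full support, and that $N>2(p\wedge2)$. Then $\Risk_n\le Cn^{-(p\wedge2)/N}$, where $C$ depends only on $\kappa,N,p$.
\item[(ii)] Suppose that $\X$ is covered by at most $Ar^{-N}$ balls of radius $r$, for all $r\le1$. If $p\ge2$ and $N>5/2$, then $\Risk_n\le Cn^{-2/(2N-1)}$, where $C$ depends only on $A,N,p$.
\end{enumerate}
\end{corollary}

For every integer $N\ge5$, both rates are sharp. Indeed, by Corollary~\ref{cor:norms} they are attained on a Euclidean ball and on an $\ell_1$ ball, respectively.

\begin{remark}[Unbounded supports]
Theorem~\ref{thm:midpoint} requires no compactness. Assume (H0), and suppose that $h(z)$ and $\sup_{t\ge1}t^\gamma\omega_t(z)$ are both $O((1+\|z\|)^a)$ for some $a\ge0$ and $0<\gamma<1/2$. Let $\lambda$ have density proportional to $(1+\|w\|)^{-d-1}$. Take $\lambda_1=\delta_0$ and $\lambda_k=\frac12(\delta_0+\lambda)$ for $k\ge2$, and put $R=1+\|x\|+\|y\|$. For $k\le CR^{d+1}$, use $\Ex(x,y;0)\lesssim R^a$. For larger $k$, argue as in Section~\ref{sec:pf_convex} with $\kappa=CR^{d+1}$. This gives~\eqref{eq:hubs} with $H\asymp R^{a+(d+1)\gamma}$. Hence $b_n=O(n^{-\gamma})$ whenever $\mu$ and $\nu$ have a finite moment of order greater than $(a+(d+1)\gamma)/(1-\gamma)$.
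\end{remark}

\subsection{Proof of Theorem~\ref{thm:midpoint}}\label{sec:pf_midpoint}

\textbf{Step 1: Grouping by Common Midpoints.}
Fix an integer $m\le n$. We split $\pi$ into measures $\pi_m,\dots,\pi_1$ of mass $1/m$, constructed in this order. Before $\pi_k$ is chosen, the remainder $\varrho=\pi-\sum_{j>k}\pi_j$ has mass $k/m$. Let
\[
A_k(w)=\{(x,y):\Ex(x,y;w)\le H(x,y)k^{-\gamma}\}.
\]
By~\eqref{eq:hubs} and Fubini's theorem, $\int\varrho(A_k(w))\,d\lambda_k(w)\ge1/m$. So some $w_k$ satisfies $\varrho(A_k(w_k))\ge1/m$. Let $\pi_k$ be the restriction of $\varrho$ to $A_k(w_k)$, scaled down to have mass $1/m$.

\medskip\noindent
\textbf{Step 2: A Coupling with Bounded Density.}
Let $\alpha_k,\beta_k$ be the marginals of $\pi_k$, and let $\tilde\pi_m=m\sum_k\alpha_k\otimes\beta_k$. Since $\sum_k\alpha_k=\mu$ and $\sum_k\beta_k=\nu$, this is a coupling of $\mu$ and $\nu$, and $\tilde\pi_m\le m\,\mu\otimes\nu$. By (H2),
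\[
\int c\,d\tilde\pi_m\le\sum_{k=1}^m\int\big[c_1(x,w_k)+c_2(w_k,y)\big]\,d\pi_k
\le\T_c(\mu,\nu)+\sum_{k=1}^mk^{-\gamma}\int H\,d\pi_k .
\]
Let $q'$ be the exponent conjugate to $q$, so that $\gamma q'<1$. By H\"older's inequality, the last sum is at most
\[
\|H\|_{L^q(\pi)}\Big(\frac1m\sum_{k=1}^mk^{-\gamma q'}\Big)^{1/q'}\le A_0m^{-\gamma},\qquad
A_0:=(1-\gamma q')^{-1/q'}\|H\|_{L^q(\pi)} .
\]

\medskip\noindent
\textbf{Step 3: Iteration.}
Since $\tilde\pi_1=\mu\otimes\nu$, we have $b_k\le b_1\le A_0$ for all $k$. Theorem~\ref{thm:monotone}, applied to $\tilde\pi_m$ between the sample sizes $m$ and $k$, gives
\[
b_k\le A_0m^{-\gamma}+\sqrt{5m/k}\;b_m,\qquad 1\le m\le k\le n .
\]
As $\gamma<1/2$, there is an integer $J$ with $\sqrt{5/J}\,(2J)^\gamma\le1/2$. Let $b^*=\max_{k\le n}k^\gamma b_k$. For $k\ge J$, the choice $m=\lfloor k/J\rfloor\ge k/(2J)$ gives $k^\gamma b_k\le(2J)^\gamma A_0+b^*/2$. For $k<J$, we have $k^\gamma b_k\le J^\gamma A_0$. Hence $b^*\le2(2J)^\gamma A_0$. \qed

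\subsection{Proof of Theorem~\ref{thm:monotone}}\label{sec:pf_monotone}

Write $s_k=e_{k-1}-e_k$ for $k\ge2$. In Steps 0--3 we show that $s_k\ge0$ and that, for all $n\ge1$,
\begin{equation}\label{eq:recurrence}
e_{n+1}-V\le\frac{3n+1}2\,s_{n+1}+\frac{n+2}{n+1}\Big(\frac n2+m\Big)s_{n+2}.
\end{equation}
Step 4 solves this recurrence.

\medskip\noindent
\textbf{Step 0: Setup.}
A \emph{configuration} $\eta$ of size $k$ consists of $k$ sources in $\X$ and $k$ sinks in $\Y$, with repetitions allowed. We write $+$ and $-$ for the insertion and deletion of points. Let $M(\eta)$ be the minimal total cost of a perfect matching of the sources to the sinks. Clearly,
\begin{equation}\label{eq:subadd}
M(\eta+x+y)\le M(\eta)+c(x,y).
\end{equation}
By Birkhoff's theorem, $M(\eta)$ is the optimal transport cost between the two counting measures, which is convex in these measures. Thus, if $\zeta$ has two more sources than sinks,
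\begin{equation}\label{eq:convexM}
2M(\zeta+y+y')\le M(\zeta+y+y)+M(\zeta+y'+y').
\end{equation}

A random configuration is \emph{standard} if its points are independent, the sources having law $\mu$ and the sinks law $\nu$. Then $\E M(\eta)=ke_k$. In every configuration below, each source--sink pair has law at most $m\,\mu\otimes\nu$, so all expectations are finite.

\medskip\noindent
\textbf{Step 1: Shortest Paths.}
Fix a configuration $\eta$ and an optimal matching. Form a directed graph on the points of $\eta$. It has an arc $x\to y$ of length $c(x,y)$ for every source $x$ and sink $y$, and an arc $y\to x$ of length $-c(x,y)$ for every matched pair. This graph is strongly connected, and by optimality it has no negative cycle. Let $\rho(u,v)$ be the length of a shortest path from $u$ to $v$. It satisfies the triangle inequality, and $\rho(u,u)=0$.

For $u\ne v$, define $\eta^{u,v}$ as follows. Duplicate $u$ if it is a source and delete it if it is a sink. Delete $v$ if it is a source and duplicate it if it is a sink. Then
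\begin{equation}\label{eq:path}
\rho(u,v)=M(\eta^{u,v})-M(\eta).
\end{equation}
Indeed, sending a unit of flow along a simple shortest path turns the given matching into a matching of $\eta^{u,v}$. Conversely, the difference between any matching of $\eta^{u,v}$ and the given one decomposes into a path from $u$ to $v$ and cycles of the graph. In particular, $\rho$ does not depend on the choice of optimal matching.

Suppose that a source $x_0$ and a sink $y_0$ of $\eta$ are distinguished, and define the detour through $u$ by
\[
G_\eta(u)=\rho(y_0,u)+\rho(u,x_0)-\rho(y_0,x_0)\ge0 .
\]
We claim that if $\eta$ is standard of size $k\ge2$, and $u$ is a point with a fixed label other than $x_0,y_0$, then
\begin{equation}\label{eq:meanG}
\E G_\eta(u)=ks_k .
\end{equation}

By~\eqref{eq:path}, $\E\rho(y,x)=(k-1)e_{k-1}-ke_k$ for every sink $y$ and source $x$. Hence $\E G_\eta(u)$ equals $\E\rho(u,x_0)$ if $u$ is a source, and $\E\rho(y_0,u)$ if $u$ is a sink. A matched pair $(x,y)$ is joined by two arcs of opposite lengths, so
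\[
\rho(x,x_0)-\rho(y,x_0)=c(x,y)=\rho(y_0,y)-\rho(y_0,x).
\]
Sum either identity over the matched pairs, take expectations, and use exchangeability. In both cases,
\[
(k-1)\,\E G_\eta(u)-k\big[(k-1)e_{k-1}-ke_k\big]=ke_k .
\]
This is~\eqref{eq:meanG}. It also shows that $s_k\ge0$.

\medskip\noindent
\textbf{Step 2: Two Bounds on an Increment.}
Let $\xi$ be a standard configuration of size $n$, with sinks $Y_1,\dots,Y_n$. Let $x_0\sim\mu$, $y_0\sim\nu$ and $(x,y)\sim\pi$ be independent of each other and of $\xi$. Define
\[
S=M(\xi+x+y_0)+M(\xi+x_0+y)-M(\xi+x_0+y_0)-M(\xi).
\]
Each of these four configurations is standard, so
\begin{equation}\label{eq:meanS}
\E S=(n+1)e_{n+1}-ne_n=e_{n+1}-ns_{n+1}.
\end{equation}

First let $\eta=\xi+x+y+x_0+y_0$. Applying~\eqref{eq:path} in $\eta$, we find
\[
S=\rho(y,x_0)+\rho(y_0,x)-\rho(y,x)-\rho(y_0,x_0)+M(\xi+x+y)-M(\xi).
\]
Since $\rho(y,x_0)-\rho(y,x)\le\rho(x,x_0)$, inequality~\eqref{eq:subadd} gives
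\begin{equation}\label{eq:first}
S\le c(x,y)+G_\eta(x).
\end{equation}

Next let $\eta'=\xi+x_0+y_0$. Applying~\eqref{eq:path} in $\eta'$, we find for each $j$ that
\[
G_{\eta'}(Y_j)=M(\xi+x_0+Y_j)+M(\xi-Y_j+y_0)-M(\xi)-M(\eta').
\]
By~\eqref{eq:subadd}, $M(\xi+x+y_0)\le c(x,Y_j)+M(\xi-Y_j+y_0)$. Therefore
\begin{equation}\label{eq:second}
S\le c(x,Y_j)+G_{\eta'}(Y_j)+R_j,\qquad R_j:=M(\xi+x_0+y)-M(\xi+x_0+Y_j).
\end{equation}

\medskip\noindent
\textbf{Step 3: Mixing the Two Bounds.}
Let $f\le m$ be the density of $\pi$ with respect to $\mu\otimes\nu$. Given all the points, let $I_1,\dots,I_n$ be independent Bernoulli variables with means $f(x,Y_j)/m$, and let $L=\sum_jI_j$. Conditionally on $x$ and $I_1,\dots,I_n$, all other points are independent. Under this conditioning, each $Y_j$ with $I_j=1$ has law $f(x,\cdot)\nu$, which is also the law of $y$.

We think of these $Y_j$ as the neighbors of $x$. We give more weight to~\eqref{eq:first} when there are few neighbors, and to~\eqref{eq:second} when there are many. Set
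\[
\theta(L)=\Big(1-\frac{mL}{2n}\Big)_+,\qquad \theta_j=I_j\,\frac{1-\theta(L)}L,
\]
with $\theta_j=0$ if $L=0$. Then $\theta(L)+\sum_j\theta_j=1$, and
\begin{equation}\label{eq:weights}
\theta_j\le\frac m{2n}I_j,\qquad (L+1)\theta(L)\le\frac n{2m}+1 .
\end{equation}
Average~\eqref{eq:first} and~\eqref{eq:second} with these weights and take expectations. There are four kinds of terms.

\emph{The costs.} By the description of the conditional laws, $\E[\theta(L)c(x,y)+\sum_j\theta_jc(x,Y_j)]=V$.

\emph{The remainders.} Condition on $I_1,\dots,I_n$ and on all points other than $y$ and $Y_j$. On the event $\{I_j=1\}$, these two points are i.i.d. Inequality~\eqref{eq:convexM} with $\zeta=\xi+x_0-Y_j$ then shows that $R_j$ has nonpositive conditional mean. Thus $\E[\theta_jR_j]\le0$.

\emph{The detours in $\eta'$.} The configuration $\eta'$ is standard and independent of $x$, so $\E[I_j\mid\eta']=1/m$. Since $G_{\eta'}\ge0$, equations~\eqref{eq:meanG} and~\eqref{eq:weights} give
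\[
\sum_{j=1}^n\E[\theta_jG_{\eta'}(Y_j)]\le\frac1{2n}\sum_{j=1}^n\E G_{\eta'}(Y_j)=\frac{n+1}2\,s_{n+1}.
\]

\emph{The detour in $\eta$.} Let $\tilde\eta$ be obtained from $\eta$ by replacing $y$ with an independent point $Y_{n+1}\sim\nu$. It is standard of size $n+2$. Define $I_{n+1}$ as above, and let $L'=L+I_{n+1}$. The variable $G_{\tilde\eta}(x)$ is symmetric in $Y_1,\dots,Y_{n+1}$, and the pairs $(Y_j,I_j)$ are exchangeable given the other points. Hence
\begin{align*}
\E[\theta(L)G_\eta(x)]&=m\,\E\big[I_{n+1}\theta(L'-1)G_{\tilde\eta}(x)\big]\\
&=\frac m{n+1}\,\E\big[L'\theta(L'-1)G_{\tilde\eta}(x)\big]
\le\frac{n/2+m}{n+1}\,(n+2)s_{n+2},
\end{align*}
again by~\eqref{eq:meanG} and~\eqref{eq:weights}.

Adding these four estimates and using~\eqref{eq:meanS} proves~\eqref{eq:recurrence}.

\medskip\noindent
\textbf{Step 4: Conclusion.}
Let $a_n=\frac34e_n+\frac14e_{n+1}-V$ and $\tau_n=2n+2+6m$. The two coefficients in~\eqref{eq:recurrence} are at most $\frac34\tau_n$ and $\frac14\tau_n$, respectively. Since $(e_n)$ is nonincreasing,
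\[
a_{n+1}\le e_{n+1}-V\le\tau_n(a_n-a_{n+1}).
\]
As $\tau_{n+1}=\tau_n+2$, it follows that
\[
(a_{n+1})_+\le\frac{\tau_n}{\tau_n+1}(a_n)_+\le\sqrt{\frac{\tau_n}{\tau_{n+1}}}\,(a_n)_+ .
\]
Thus $\sqrt{\tau_n}\,(a_n)_+$ is nonincreasing. For $n>k$, we conclude that
\[
e_n-V\le a_{n-1}\le\sqrt{\frac{\tau_k}{\tau_{n-1}}}\,(a_k)_+\le\sqrt{\frac{k+4m}n}\,(e_k-V)_+ .
\]
The case $n=k$ is trivial. \qed

\section{Lower Bounds}\label{sec:lower}

We return to conditions (S1) and (H0), and fix a nonempty compact set $\Z_0\subseteq\operatorname{int}\Z$. There is $r_0\in(0,1/2]$ such that, for every $z\in\Z_0$, the set $\X\cap(\Y+z)$ contains a ball of radius $r_0$. To see this, fix interior points $x_*\in\X$ and $y_*\in\Y$. For a small $\theta>0$ independent of $z$, we can write $z=\theta(x_*-y_*)+(1-\theta)(x-y)$ with $x\in\X$ and $y\in\Y$. The ball may then be centered at $\theta x_*+(1-\theta)x$.

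\subsection{Lower Bounds for the Empirical Optimal Transport Cost}

The following result justifies the heuristic of Section~\ref{sec:example}.

\begin{proposition}\label{prop:lower}
Let $d\ge1$ and assume (H0). Let $\mu$ be uniform on a ball of radius $r_0\le1/2$, and let $\nu$ be its translate by $-z$. Then, with $A=2(4(d+1)/r_0)^d$,
\[
\Delta_n\ge b_n\ge\omega_{An}(z)\qquad\text{for all }n\ge1 .
\]
\end{proposition}

\begin{proof}
Let $0<\eps<\omega_{An}(z)$, and let $K,K',a$ be as in Lemma~\ref{lem:sections}. Write $Y_j=X_j'-z$, so that the $X_j'$ are i.i.d.\ with law $\mu$. Recall that $\T_c(\mu,\nu)=h(z)$. Applying Lemma~\ref{lem:sections}(i) to each pair in an optimal matching gives
\[
\T_c(\mu_n,\nu_n)-h(z)\ge\frac1n\sum_{i=1}^n\langle a,X_i-X_i'\rangle
+\frac\eps n\sum_{i=1}^n\Big(2\min_j\|X_i-X_j'\|_{K'}-1\Big).
\]
The first sum has mean zero. Since $X_i-X_j'\in B$ and $2K'\cap B\subseteq4(d+1)(K\cap B)$, a union bound gives
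\[
\mathbb P\Big(\min_j\|X_i-X_j'\|_{K'}\le2\Big)\le n\,\frac{(4(d+1))^d\,\Leb(K\cap B)}{r_0^d\,\Leb(B)}\le\frac12 .
\]
The minimum therefore has mean at least one, and $b_n\ge\eps$.
\end{proof}

Under the conditions of Theorem~\ref{thm:upper}, we thus have, for all $n\ge1$,
\begin{equation}\label{eq:twosided}
\omega_{An}(\Z_0)\ \le\ \Risk_n\ \lesssim\ \omega_{An}(\Z_1).
\end{equation}
The two sides differ only in the range of displacements.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It is clear that (a) implies (b). Assume (b), let $Z$ be bounded, and let $Z'$ be a ball which surrounds $Z$. Proposition~\ref{prop:lower} gives $\omega_{An}(Z')=O(r_n)$, and Lemma~\ref{lem:regular}(ii) gives $\omega_n(Z)\lesssim\omega_{An}(Z')$. This proves (c). Finally, (c) implies (a) by Theorem~\ref{thm:upper}, applied to balls containing $\X$ and $\Y$.
\end{proof}

\subsection{Minimax Lower Bounds}

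For arbitrary estimators, we use one more condition.
\begin{itemize}
\item[\textbf{(H3)}] For some $0<\gamma<1/2$, we have $1\vee t^\gamma\omega_t(\Z_0)\lesssim n^\gamma\omega_n(\Z_0)$ for all real $1\le t\le n$.
\end{itemize}
This holds if $\omega_t(\Z_0)\asymp t^{-\gamma}$. By Lemma~\ref{lem:regular}(ii), it also holds if $d\ge5$ and $\omega_t(\Z_0)\asymp\omega_t(\Z_1)$. In particular, it holds for a suitable $\Z_0$ in each case where Corollaries~\ref{cor:ma}--\ref{cor:norms} give an exact rate.

\begin{theorem}\label{thm:minimax}
Assume (S1), (H0) and (H3). For all sufficiently large $n$,
\[
\inf_{\widehat\T}\ \sup_{\mu\in\mathcal P(\X),\,\nu\in\mathcal P(\Y)}\E\big|\widehat\T-\T_c(\mu,\nu)\big|\gtrsim\omega_{n\log n}(\Z_0),
\]
where $\widehat\T$ ranges over all measurable functions of the two samples.
\end{theorem}

By (H3), this lower bound is within a factor $O((\log n)^\gamma)$ of $\omega_n(\Z_0)$. We do not close this gap, which is also present in \citet{MNW}. The proof is in Appendix~\ref{app:lower}.

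\appendix

\section{Omitted Proofs from Section~\ref{sec:convex}}\label{app:convex}

For a bounded set $Z$, the bound $\omega_t(Z)\lesssim t^{-1/s}$ is equivalent to
\begin{equation}\label{eq:volume}
\Leb(K(z,\eps)\cap B)\gtrsim\eps^s\qquad\text{for all $z\in Z$ and all small $\eps$.}
\end{equation}
If $s>2$ and~\eqref{eq:volume} holds on $\Z$, then $\Risk_n\lesssim n^{-1/s}$ by Theorem~\ref{thm:local}. If the reverse inequality holds at one interior point of $\Z$, then $\Risk_n\gtrsim n^{-1/s}$ by Proposition~\ref{prop:lower}.

\subsection{Proof of Corollary~\ref{cor:ma}}

A compact ball $\Z_0\subseteq\operatorname{int}\Z$ surrounds its center. The first claim thus follows from Lemma~\ref{lem:regular}(ii) and Proposition~\ref{prop:lower}.

For the second claim, we use two facts. By strict convexity, the diameter of $K(z,\eps)$ tends to zero with $\eps$, locally uniformly in $z$. By John's theorem, $\Leb(K)\Leb(K^\circ)\asymp1$ for all symmetric convex bodies $K$.

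Suppose that $\MA$ has a locally bounded density. Let $z$ range over a bounded set, let $\eps$ be small, and let $K',a$ be as in Lemma~\ref{lem:sections}. For $a'$ in the interior of $a+\eps(K')^\circ$, the function $h(z+u)-h(z)-\langle a',u\rangle$ vanishes at $0$ and is positive on $\partial K'$. It has an interior minimum, so $a'\in\partial h(z+K')$. Hence
\[
\eps^d/\Leb(K')\lesssim\MA(z+K')\lesssim\Leb(K'),
\]
which gives~\eqref{eq:volume} with $s=d/2$.

Conversely, suppose that $\Risk_n\lesssim n^{-2/d}$ for all $\X,\Y$, and fix an open ball $Z$. By Theorem~\ref{thm:main}, inequality~\eqref{eq:volume} holds on $Z$ with $s=d/2$. Let $z\in Z$, $K=K(z,\eps)$ and $a\in\partial h(z)$. The function $g(u)=h(z+u)-h(z)-\langle a,u\rangle$ satisfies $0\le g\le\eps$ on $K$. For $u,v\in\frac12K$ and $a'\in\partial g(v)$, it follows that
\[
\langle a',u\rangle\le g(v+u)-g(v)\le\eps,\qquad D_h(z+v,u)\le2\eps .
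\]
The first inequality gives
\[
\MA\big(z+\tfrac12K\big)\le\Leb(2\eps K^\circ)\lesssim\eps^{d/2}.
\]
The second gives $\frac12K\subseteq K(z+v,2\eps)$. In particular, $z'\in z+\frac14K(z,\eps)$ implies $z\in z'+\frac12K(z',2\eps)$.

Now let $E\subseteq U\subseteq Z$, with $E$ compact and $U$ open. For small $\eps$, we have $z+K(z,\eps)\subseteq U$ for all $z\in E$. By Fubini's theorem,
\[
\eps^{d/2}\MA(E)\lesssim\int_E\Leb\big(\tfrac14K(z,\eps)\big)\,d\MA(z)
\le\int_U\MA\big(z'+\tfrac12K(z',2\eps)\big)\,dz'\lesssim\eps^{d/2}\Leb(U).
\]
The constants do not depend on $E$ or $U$. By regularity of both measures, $\MA\lesssim\Leb$ on $Z$. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

Choose $r\in(0,1]$ such that $\Z+rB$ lies in the interior of the given neighborhood. Let $z\in\Z$, $\eps\le1$ and $K=K(z,\eps)$. Let $E$ be the John ellipsoid of $K\cap B$, so that $E\subseteq K\cap B\subseteq\sqrt d\,E$, and let $a_1\le\dots\le a_d$ be its semi-axes. The Hessian is bounded on $\Z+rB$, so $a_1\gtrsim\sqrt\eps$.

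If $\ell<d$, we claim that $2(d+1)\sqrt d\,a_{\ell+1}\ge r$. Suppose otherwise, and let $F$ be the span of the $\ell+1$ shortest axes. Then $K\cap B\cap F\subseteq\sqrt d\,a_{\ell+1}B$. This ball is strictly smaller than $B$, so by convexity it contains $K\cap F$. Apply Lemma~\ref{lem:sections}(ii) to the restriction of $h$ to $z+F$. We obtain a point of $z+rB$ at which the Hessian is positive definite on $F$, contrary to the bound on its rank. Therefore~\eqref{eq:volume} holds on $\Z$ with $s=\ell/2$.

Now let $z$ be an interior point of rank $\ell$, and let $F$ be the range of $\nabla^2h(z)$. For small $\eps$, the set $K\cap F$ has diameter $O(\sqrt\eps)$. Every slice $S$ of $K$ parallel to $F$ satisfies $\frac12(S-S)\subseteq K\cap F$. Hence $\Leb(K\cap B)\lesssim\eps^{\ell/2}$. \qed

\subsection{Proof of Corollary~\ref{cor:norms}}

(i) By homogeneity, $K(Rz,R^p\eps)=RK(z,\eps)$ for $R>0$. Hence $\omega_t(Rz)\le R^p\omega_t(z)$ for $R\ge1$, and all balls centered at the origin have comparable values of $\omega_t$. By Lemma~\ref{lem:regular}, it follows that $\omega_{An}(B)\asymp\omega_n(B)$. The claim is then a consequence of~\eqref{eq:twosided}.

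(ii) Let $\beta=r\wedge2$ and $s_1=\frac12+\frac{d-1}\beta$, so that $s=s_1\vee(d/p)>2$. Write $|\cdot|$ for the $\ell_r$ norm. Its modulus of smoothness is of power type $\beta$ \citep{Lindenstrauss}, that is,
\[
|z+u|+|z-u|-2\lesssim|u|^\beta\qquad\text{for }|z|=1,\ |u|\le1/2 .
\]
For $r=1$, this is just the triangle inequality. Expanding the $p$-th power to second order gives $D_h(z,u)\lesssim|u|^\beta$. In the radial direction, $D_h(z,tz)\lesssim t^2$ for $t\in[0,1/2]$. So for $|z|=1$ and $\eps\le1$, the convex set $K(z,\eps)\cap B$ contains a ball of radius of order $\eps^{1/\beta}$ and a segment of length of order $\eps^{1/2}$. Its volume is at least of order $\eps^{s_1}$.

Let now $z\in\Z$ and $\eps\le1$. If $\eps\le|z|^p$, homogeneity gives
\[
\Leb(K(z,\eps)\cap B)\gtrsim|z|^{d-ps_1}\eps^{s_1}\gtrsim\eps^s .
\]
If $\eps>|z|^p$, then $D_h(z,u)\lesssim\eps$ for $|u|\le\eps^{1/p}$. By convexity, the volume is then at least of order $\eps^{d/p}\ge\eps^s$. This proves~\eqref{eq:volume}.

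Conversely, $\Leb(K(0,\eps))\asymp\eps^{d/p}$, which settles the case $s=d/p$. Otherwise $p>1$ and $s=s_1$. If $r\ge2$, then $s_1=d/2$ and $h$ is strictly convex, so Corollary~\ref{cor:ma} applies. If $r<2$, the convex set $K(e_1,\eps)$ is invariant under sign changes of the coordinates. It therefore lies in the box determined by its intersections with the axes. For small $t>0$,
\[
D_h(e_1,te_1)\asymp t^2,\qquad D_h(e_1,te_j)\asymp t^r\quad(j\ge2).
\]
Thus $\Leb(K(e_1,\eps))\lesssim\eps^{s_1}$. The same holds at a small multiple of $e_1$, which lies in $\operatorname{int}\Z$. \qed

\section{Omitted Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Corollary~\ref{cor:geodesic}}

Condition (H2) holds with $\mathcal W=\X$ and $c_1=c_2=2^{p-1}\dist^p$. The excess is at most $2^p$, and it vanishes at a midpoint $w_0$ of $x$ and $y$. We verify~\eqref{eq:hubs} for all $(x,y)$, with $H$ constant. Since the excess is bounded, it suffices to consider large $k$. The claims then follow from Theorem~\ref{thm:midpoint} and~\eqref{eq:bias}. All constants depend only on the parameters named in the statement.

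(i) Let $\alpha=p\wedge2$. Let $P_t$ be the heat semigroup and $\mathsf p_t$ its kernel. We use the following known facts.
\begin{enumerate}
\item[(a)] $P_t$ is a symmetric, mass-preserving Markov semigroup, and it maps bounded functions to Lipschitz functions \citep{AGS}.
\item[(b)] For $r\le1$, the space is covered by at most $Cr^{-N}$ balls of radius $r$. This follows from the Bishop--Gromov inequality \citep{Sturm}.
\item[(c)] For $t\le1$, we have $\mathsf p_t(v,w)\le C/\mm(B(w,\sqrt t))$ \citep{JLZ}.
\item[(d)] The function $F=\dist^2(x,\cdot)$ satisfies $-\int\nabla F\cdot\nabla g\,d\mm\le C\int g\,d\mm$ for all Lipschitz $g\ge0$. This is the Laplacian comparison theorem \citep{Gigli}.
\end{enumerate}

By (a) and (d), $\frac d{dt}\int F\,P_tg\,d\mm\le C\int g\,d\mm$ for such $g$. So $P_tF\le F+Ct$ almost everywhere, and everywhere by continuity. For $p\le2$, Jensen's inequality then gives
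\begin{equation}\label{eq:heat}
\int\dist^p(x,w)\,\mathsf p_t(w_0,w)\,d\mm(w)\le\dist^p(x,w_0)+Ct^{\alpha/2}.
\end{equation}
For $p>2$, let $\phi(s)=(s+\delta)^{p/2}$ with $0<\delta\le1$. The chain rule gives
\[
-\int\nabla\phi(F)\cdot\nabla g\,d\mm=-\int\nabla F\cdot\nabla(\phi'(F)g)\,d\mm+\int\phi''(F)|\nabla F|^2g\,d\mm .
\]
Since $|\nabla F|^2\le4F$, the function $\phi(F)$ satisfies (d) uniformly in $\delta$. Repeating the argument and letting $\delta\to0$ proves~\eqref{eq:heat} in this case too.

Adding~\eqref{eq:heat} for $x$ and for $y$, we obtain
\[
\int\Ex(x,y;w)\,\mathsf p_t(w_0,w)\,d\mm(w)\le C_1t^{\alpha/2}.
\]
This is a form of the averaged excess estimate of \citet{CN}. By Markov's inequality, the set $S=\{w:\Ex(x,y;w)\le2C_1t^{\alpha/2}\}$ has mass at least $1/2$ under $\mathsf p_t(w_0,\cdot)\mm$.

Define a measure by $d\Lambda_t(w)=d\mm(w)/\mm(B(w,\sqrt t))$. By (c), $\Lambda_t(S)\gtrsim1$. Every ball of radius $\sqrt t/2$ has $\Lambda_t$-mass at most one, so $\Lambda_t(\X)\lesssim t^{-N/2}$ by (b). Thus $\Lambda_t(S)/\Lambda_t(\X)\ge t^{N/2}/C_2$. Taking $t=(C_2/k)^{2/N}$ and $\lambda_k=\Lambda_t/\Lambda_t(\X)$ gives~\eqref{eq:hubs} with $\gamma=\alpha/N<1/2$.

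(ii) Let $r\le1/4$, and let $\lambda$ be uniform on an $r$-net with at most $Ar^{-N}$ points. There is a minimizing geodesic $\sigma:[0,\sqrt r]\to\X$ of unit speed, starting at $w_0$, along which $\Ex(x,y;\cdot)\lesssim r$. Indeed, if $\ell=\dist(x,y)\ge2\sqrt r$, follow a geodesic towards $y$. The excess at time $s$ is
\[
2^{p-1}\big[(\ell/2+s)^p+(\ell/2-s)^p\big]-\ell^p\lesssim s^2 .
\]
Otherwise, follow a geodesic towards any point at distance at least $1/2$ from $w_0$. The excess is then $O(r^{p/2})=O(r)$.

The points $\sigma(3jr)$, for integers $0\le j\le r^{-1/2}/3$, have distinct nearest points in the net. Since $\Ex$ is Lipschitz in $w$, these net points have excess at most $Cr$. Hence
\[
\lambda\{w:\Ex(x,y;w)\le Cr\}\ge r^{N-1/2}/(3A).
\]
Taking $r=(3A/k)^{2/(2N-1)}$ gives~\eqref{eq:hubs} with $\gamma=2/(2N-1)<1/2$. \qed

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

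\subsection{Proof of Theorem~\ref{thm:minimax}}

We use the following consequence of \citet[Proposition~10]{NWR}. Let $\bar q$ be uniform on $\{1,\dots,m\}$, and fix $0<\delta\le1/10$. Among the distributions $q$ with $\chi^2(q,\bar q)\le9$, let $\mathcal D^-$ consist of those with $\TV(q,\bar q)\le\delta$, and $\mathcal D^+$ of those with $\TV(q,\bar q)\ge1/4$. Suppose that $m=\lceil C\delta^{-1}n\log n\rceil$ for a large universal constant $C$, and that $n$ is large. Then, for every possibly randomized test between $\mathcal D^-$ and $\mathcal D^+$ based on $n$ observations, the two maximal error probabilities sum to at least $1/2$.

Write $\omega_t=\omega_t(\Z_0)$. In Steps 1 and 2, constants do not depend on $\delta$.

\medskip\noindent
\textbf{Step 1: Construction.}
Let $A=(2(d+1)/r_0)^d$ and $\eps=\omega_{Am}/2$. By (H3), $\eps\gtrsim m^{-\gamma}$. Choose $z\in\Z_0$ with $\omega_{Am}(z)>\eps$, and let $K',a$ be as in Lemma~\ref{lem:sections}. Testing part (i) of that lemma on $u\in B$ shows that $\|a\|\lesssim1$.

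We have $\Leb(K'\cap B)<r_0^d\Leb(B)/m$. In a ball of radius $r_0$ inside $\X\cap(\Y+z)$, we can therefore choose points $x_1,\dots,x_m$ successively so that $x_i-x_j\notin K'$ for $i\ne j$. The function $g(u)=h(z+u)-h(z)-\langle a,u\rangle$ then satisfies
\begin{equation}\label{eq:sep}
\eps\le g(x_i-x_j)\le D_h(z,x_i-x_j),\qquad i\ne j .
\end{equation}
The first inequality is Lemma~\ref{lem:sections}(i). The second follows from the first, because $D_h(z,u)=g(u)+g(-u)$.

Let $\sigma$ be a uniformly random permutation, and define
\[
\mu=\sum_iq_i\delta_{x_{\sigma(i)}},\qquad\bar\mu=\frac1m\sum_i\delta_{x_i},\qquad\nu=\frac1m\sum_i\delta_{x_i-z}.
\]
Then $\T_c(\mu,\nu)=h(z)+\Gamma+S$. Here $\Gamma=\int\langle a,\cdot\rangle\,d(\mu-\bar\mu)$, and $S$ is the optimal transport cost from $\mu$ to $\bar\mu$ for the cost $g(x-x')$. By~\eqref{eq:sep}, $S\ge\eps\,\TV(q,\bar q)$.

If $\chi^2(q,\bar q)\le9$, the variance formula for a permutation statistic gives, for every function $\phi$,
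\begin{equation}\label{eq:perm}
\E\Big(\int\phi\,d(\mu-\bar\mu)\Big)^2\le\frac1{m-1}\sum_i\Big(q_i-\frac1m\Big)^2\sum_j\phi(x_j)^2\le\frac{18}m\int\phi^2\,d\bar\mu .
\end{equation}
In particular, $\E|\Gamma|\lesssim m^{-1/2}=o(\eps)$.

\medskip\noindent
\textbf{Step 2: Upper Bound on $\mathcal D^-$.}
For $0\le j\le J:=\lceil\log_2m\rceil$, let
\[
t_j=1\vee m2^{-j},\qquad K_j=K(z,\omega_{t_j})\cap B,\qquad\theta_j=\frac1{4(j+1)^2}.
\]
The sets $K_j$ increase to $K_J=B$, and $\Leb(K_j)\ge\Leb(B)/t_j$. By (H3), $\omega_{t_j}\lesssim2^{j\gamma}\eps$.

Let $\mathcal N_{-1}=\{x_1,\dots,x_m\}$. For $0\le j<J$, let $\mathcal N_j$ be a maximal subset of $\mathcal N_{j-1}$ whose distinct points have differences outside $\theta_jK_j$. Comparing volumes gives $|\mathcal N_j|\lesssim(j+1)^{2d}t_j$. Give each point of $\mathcal N_{j-1}$ a parent in $\mathcal N_j$ from which it differs by an element of $\theta_jK_j$.

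Let $\mathcal Q_j$ be the partition of $\{x_1,\dots,x_m\}$ by ancestors in $\mathcal N_j$, and let $\mathcal Q_J$ be the trivial partition. These partitions are nested, and $\mathcal Q_{-1}$ consists of singletons. Since $\sum_j\theta_j<1/2$, two points in the same cell of $\mathcal Q_j$ differ by an element of $K_j$.

Match as much mass as possible within the cells of $\mathcal Q_{-1}$, then within those of $\mathcal Q_0$, and so on. By~\eqref{eq:sep},
\[
S\le\sum_{j=0}^J\omega_{t_j}\sum_{Q\in\mathcal Q_{j-1}}|\mu(Q)-\bar\mu(Q)| .
\]
For $q\in\mathcal D^-$, the inner sum is at most $2\delta$. By~\eqref{eq:perm} and the Cauchy--Schwarz inequality, its mean is also at most $(18|\mathcal Q_{j-1}|/m)^{1/2}$. Therefore
\[
\E S\lesssim\eps\sum_{j\ge0}2^{j\gamma}\min\big\{\delta,\ (j+1)^d2^{-j/2}\big\}.
\]
As $\gamma<1/2$, the series tends to zero with $\delta$.

\medskip\noindent
\textbf{Step 3: Conclusion.}
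Fix $\delta$ small enough, and let $n$ be large. By Markov's inequality, each of the following holds with probability at least $0.9$ over $\sigma$:
\[
\T_c(\mu,\nu)\le h(z)+\frac\eps{16}\quad\text{if }q\in\mathcal D^-,\qquad
\T_c(\mu,\nu)\ge h(z)+\frac{3\eps}{16}\quad\text{if }q\in\mathcal D^+ .
\]
Let $\widehat\T$ be an estimator with maximal risk $R$. Given $n$ observations from $q$, draw $\sigma$, map each observation $i$ to $x_{\sigma(i)}$, and draw an independent sample from $\nu$. Decide in favor of $\mathcal D^+$ if $\widehat\T>h(z)+\eps/8$. Each error probability of this test is at most $0.1+16R/\eps$. Hence $R\gtrsim\eps$, and $\eps\gtrsim\omega_{n\log n}$ by (H3). \qed

\end{document}
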